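# Order-Independent Retractions by Alternating Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating projections between two cleanly intersecting manifolds induce two retractions on the intersection, since either projection may be applied first. We ask when the two limiting maps coincide, and we answer this completely for closed real-analytic hypersurfaces in $\mathbb R^n$. There are exactly two cases. Either the limit is the nearest point of the intersection, as in von Neumann's theorem, or $\mathbb R^n$ splits into three orthogonal blocks and the iteration is Sinkhorn scaling of three squared distances. For several hypersurfaces, this gives a geometric characterization of iterative proportional fitting. Hypersurfaces that are not closed admit further solutions, which come from a problem posed by Darboux in 1878 and involve the Darboux–Halphen system. In arbitrary codimension, we give a criterion for order independence and show that it forces the nearest point when one manifold is affine.

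**Mathematics Subject Classification (2020):** 65K10 · 53A07 · 53A25 · 90C26.

**Keywords:** retraction; alternating projections; manifold intersections; Sinkhorn scaling; ruled quadrics; Darboux–Halphen system.

## 1 Introduction

There are two classical situations in which the limit of alternating projections is known. For affine subspaces, it is the nearest point of the intersection, by von Neumann's theorem [1]. When the rows and columns of a matrix are alternately rescaled to prescribed Euclidean norms, the squared entries undergo Sinkhorn scaling, also called iterative proportional fitting [2, 3], and converge to a relative-entropy projection [4]. In both situations, it does not matter which projection is applied first.

For general manifolds, the limit is only known approximately. Lewis and Malick [5] proved local linear convergence, and Andersson and Carlsson [6] showed that the limit is asymptotically the nearest point. Chen, He and Huang [7] proved that the limiting map induces a second-order retraction, in the sense of [8], on any sufficiently smooth clean intersection. Zheng and Chen [9] extended this to accelerated schemes, gave a condition for fourth-order agreement with the metric projection, and noted that the fibers of the limiting map may be curved. Each of these constructions fixes an order of the projections. This raises the question of when the retraction belongs to the unordered pair of manifolds.

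**Problem setting.** Let $\mathcal M_1,\mathcal M_2\subset\mathbb R^n$ be real-analytic submanifolds that intersect cleanly at $\bar x$. Write $\mathcal M=\mathcal M_1\cap\mathcal M_2$, and let $\mathcal P_i$ be the projection onto $\mathcal M_i$. Near $\bar x$, set
$$
\Psi_{12}=\lim_{k\to\infty}(\mathcal P_1\mathcal P_2)^k,\qquad \Psi_{21}=\lim_{k\to\infty}(\mathcal P_2\mathcal P_1)^k .
$$
The retractions of [7] are $\psi_{ij}(x,\eta)=\Psi_{ij}(x+\eta)$, with $\eta\in\mathrm T_x\mathcal M$. We call the pair *order independent* at $\bar x$ if $\Psi_{12}=\Psi_{21}$ near $\bar x$. Under a nondegeneracy condition on the curvature of $\mathcal M$, this is equivalent to $\psi_{12}=\psi_{21}$ (Lemma 3.2).

Our main result says that the two classical mechanisms are the only ones. "Closed" always means closed as a subset of $\mathbb R^n$, so all nonsingular algebraic hypersurfaces are included.

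**Theorem 1 (Informal).** *Two closed real-analytic hypersurfaces that meet transversally at $\bar x$ are order independent there if and only if one of the following holds near $\bar x$.*

*(i) They are the preimages of two plane curves under a map to $\mathbb R^2$ whose components have orthonormal gradients. The limit is then the nearest point of $\mathcal M$.*

*(ii) There are an orthogonal splitting $\mathbb R^n=E_0\oplus E_1\oplus E_2$ and squared distance functions $f_\ell$ on $E_\ell$ such that*
$$
\mathcal M_1=\{f_0+f_1=a_1^2\},\qquad \mathcal M_2=\{f_0+f_2=a_2^2\}.
$$
*The iteration is then Sinkhorn scaling of $(f_0,f_1,f_2)$.*

The smallest instance of (ii) is a pair of circular cylinders in $\mathbb R^3$ whose axes cross at a right angle. No product structure or symmetry is assumed in the theorem: the splitting is a consequence of order independence. The precise statement is Theorem 3, and Theorem 4 extends it to several hypersurfaces.

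The starting point is that order independence is a Frobenius integrability condition. Li, Wang, Lee and Arora [10] used a related idea, commuting gradient fields, to study path independence of gradient flows, and observed that separable parametrizations commute. In $\mathbb R^3$, our condition turns out to be a problem that Darboux [11] posed in his work on triply orthogonal systems. His analysis by ruled quadrics produced the system that Halphen [12] solved with theta functions; see [13]. We claim no originality for the case $n=3$ of the local Theorem 2. The new steps are the reduction from dimension $n$ to dimension three, the global rigidity, and the splitting.

The main difficulty is that Theorem 1 is false locally, because of Darboux's solutions. We exclude them by following orthogonal trajectories of their rulings far from $\mathcal M$, until the curvature of $\mathcal M_1$ is forced to blow up. A second continuation, along straight lines, produces the splitting.

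**Outline of this paper.** Section 2 fixes notation and proves two geometric lemmas. Section 3 gives the criterion for order independence and the two classes of examples. Section 4 proves the classification, and Section 5 treats several hypersurfaces. An algebraic computation is deferred to Appendix A.

## 2 Notations and Background

**Notations.** All manifolds are embedded, and all manifolds and maps are real-analytic. Neighborhoods are connected and are shrunk without mention. We write $\mathrm T_x$ and $\mathrm N_x$ for tangent and normal spaces, $\mathcal P_C$ for the projection onto $C$, and $\mathrm D_X$ for the derivative along a vector field $X$.

**Assumption 1 (Clean intersection).** Near $\bar x$, the set $\mathcal M$ is a submanifold and $\mathrm T_x\mathcal M=\mathrm T_x\mathcal M_1\cap\mathrm T_x\mathcal M_2$.

### 2.1 Hypersurfaces

If $\mathcal M_i$ is a hypersurface, let $u_i$ be a local signed distance to it, that is, a function with unit gradient that vanishes on $\mathcal M_i$. It is unique up to sign. Put
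$$
\nu_i=\nabla u_i,\qquad S_i=\nabla^2u_i,\qquad c=\langle\nu_1,\nu_2\rangle .
$$
Then $S_i\nu_i=0$, the flow of $\nu_i$ is $y\mapsto y+t\nu_i(y)$, and $\mathcal P_i(y)=y-u_i(y)\nu_i(y)$. Moreover,
$$
\nabla c=S_2\nu_1+S_1\nu_2,\qquad [\nu_1,\nu_2]=S_2\nu_1-S_1\nu_2. \tag{2.1}
$$
On $\mathcal M$, the function $c$ is the cosine of the intersection angle. Closedness will be used only through the next lemma.

**Lemma 2.1 (Continuation).** *Let $\mathcal M_1$ be a closed hypersurface, $X$ a connected manifold, and $Y,e:X\to\mathbb R^n$. Suppose that $Y\in\mathcal M_1$ and $e=\nu_1(Y)$ on a nonempty open subset of $X$. Then, on all of $X$, we have $Y\in\mathcal M_1$ and $e$ is a unit normal at $Y$. Furthermore, $S_1(Y)$ extends to an analytic field $S$ of symmetric matrices on $X$, with*
$$
Se=0,\qquad \mathrm De=S\,\mathrm DY .
$$

*Proof.* Let $X_0$ be the interior of the set where $Y\in\mathcal M_1$ and $e$ is a unit normal. If $p$ lies in the closure of $X_0$, then $Y(p)\in\mathcal M_1$ by closedness. For a suitably signed distance $u$ near $Y(p)$, the maps $u\circ Y$ and $e-\nabla u\circ Y$ vanish on an open subset of a connected neighborhood of $p$, hence on that neighborhood. Thus $X_0=X$, and we set $S=\nabla^2u\circ Y$ locally. ∎

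### 2.2 Riemannian submersions

A map $\rho=(\rho_1,\dots,\rho_k)$ from an open subset of $\mathbb R^n$ to $\mathbb R^k$ is a *Riemannian submersion* if the gradients $\xi_j=\nabla\rho_j$ are orthonormal. Preimages of submanifolds under such maps are partial tubes in the sense of [14]. We need two standard properties.

**Lemma 2.2.** *(i) Let $\rho$ be a Riemannian submersion and $H_j=\nabla^2\rho_j$. For small $t$ and $y'=y+\sum t_i\xi_i(y)$,*
$$
\rho(y')=\rho(y)+t,\qquad \xi_j(y')=\xi_j(y),\qquad H_j(y')=H_j(y)\Big(I+\sum t_iH_i(y)\Big)^{-1}.
$$
*Moreover, $H_j\xi_i=0$, and the $H_j$ commute.*

*(ii) Let $w_1,\dots,w_k$ have independent gradients, spanning a distribution $L$ such that $\mathrm D_XX'\in L$ for all sections $X,X'$ of $L$. Then locally $w_j=\tilde w_j\circ\rho$ for a Riemannian submersion $\rho$ to $\mathbb R^k$.*

*Proof.* (i) For a unit vector $a$, the function $\sum a_i\rho_i$ has unit gradient. Its gradient lines are therefore straight, and $\rho$ has velocity $a$ along them. This gives the first identity. Differentiating it in $t_j$ gives $\langle\xi_j(y'),\xi_j(y)\rangle=1$, which is the second. Differentiating the second in $y$ and in $t$ gives the third identity and $H_j\xi_i=0$. Finally, $-H_jH_i$ is the $t_i$-derivative at $t=0$ of the symmetric matrix $H_j(y')$, so it is symmetric.

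(ii) The distribution is integrable, and its leaves are open subsets of affine subspaces. Fix a leaf $\Lambda$. Since $w=(w_1,\dots,w_k)$ is a chart on $\Lambda$, the equation $w(\rho(y))=w(y)$ defines $\rho(y)\in\Lambda$. We have
$$
\nabla\langle\nabla w_i,\nabla w_j\rangle=\mathrm D_{\nabla w_i}\nabla w_j+\mathrm D_{\nabla w_j}\nabla w_i\in L,
$$
so the Gram matrix of the gradients is constant on the level sets of $w$. As $\nabla w_j(y)=\mathrm D\rho(y)^*\nabla w_j(\rho(y))$, the map $\mathrm D\rho(y)^*$ preserves inner products. ∎

## 3 Revisit of the limiting maps

Assumption 1 is in force throughout this section.

### 3.1 Analyticity

Existence and finite-order smoothness of the limiting maps are proved in [7, 9]. We need the analytic version.

**Lemma 3.1.** *The maps $\Psi_{12}$ and $\Psi_{21}$ are analytic near $\bar x$, take values in $\mathcal M$, and fix $\mathcal M$ pointwise. Their differential at $x\in\mathcal M$ is $\mathcal P_{\mathrm T_x\mathcal M}$, and*
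$$
\Psi_{12}=\Psi_{21}\circ\mathcal P_2,\qquad \Psi_{21}=\Psi_{12}\circ\mathcal P_1. \tag{3.1}
$$

*Proof.* Take coordinates $(a,b)\in\mathrm T_{\bar x}\mathcal M\times\mathrm N_{\bar x}\mathcal M$, centered at $\bar x$ and with identity differential there, in which $\mathcal M=\{b=0\}$. Since $\mathcal P_1\mathcal P_2$ fixes $\mathcal M$, it has the form
$$
(a,b)\mapsto(a+A(a,b)b,\ C(a,b)b).
$$
Here $C(0,0)$ is the restriction of $\mathcal P_{\mathrm T_{\bar x}\mathcal M_1}\mathcal P_{\mathrm T_{\bar x}\mathcal M_2}$ to $\mathrm N_{\bar x}\mathcal M$, which has norm less than one by Assumption 1. On a small complex neighborhood, $A$ is bounded and $\|C\|\le\gamma<1$. Orbits that start in a smaller one remain in it and converge uniformly. The limit is thus holomorphic, and the derivatives converge as well, which gives the differential. Finally, (3.1) follows from $(\mathcal P_2\mathcal P_1)^k\mathcal P_2=\mathcal P_2(\mathcal P_1\mathcal P_2)^k$ and symmetry. ∎

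**Lemma 3.2.** *Let $\mathrm{II}$ be the second fundamental form of $\mathcal M$ at $\bar x$, and suppose that $\mathrm{II}(\eta,\cdot)$ maps onto $\mathrm N_{\bar x}\mathcal M$ for some $\eta$. Then the pair is order independent if and only if $\psi_{12}=\psi_{21}$ near $(\bar x,0)$.*

*Proof.* The differential of $(x,\zeta)\mapsto x+\zeta$ at $(\bar x,t\eta)\in\mathrm T\mathcal M$ has range $\mathrm T_{\bar x}\mathcal M+t\,\mathrm{II}(\eta,\mathrm T_{\bar x}\mathcal M)$, which is $\mathbb R^n$ for $t\ne0$. Equality of the retractions therefore gives $\Psi_{12}=\Psi_{21}$ on an open set, and hence near $\bar x$ by analyticity. The converse is immediate. ∎

### 3.2 A criterion for order independence

For $y$ near $\bar x$, put
$$
\mathcal N_i(y)=\mathrm N_{\mathcal P_i(y)}\mathcal M_i=\ker\mathrm D\mathcal P_i(y),\qquad \mathcal N=\mathcal N_1+\mathcal N_2 .
$$
Assumption 1 says that $\mathcal N(x)=\mathrm N_x\mathcal M$ on $\mathcal M$.

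**Proposition 1.** *The pair is order independent if and only if $\mathcal N$ has constant rank and is involutive near $\bar x$. In that case, the fibers of the common limit $\Psi$ are the leaves of $\mathcal N$. If, in addition, $\mathcal M_1$ is an affine subspace, then $\Psi=\mathcal P_{\mathcal M}$.*

*Proof.* If the pair is order independent, then (3.1) gives $\Psi\circ\mathcal P_i=\Psi$, so $\mathcal N\subset\ker\mathrm D\Psi$. Equality holds at $\bar x$. It persists nearby, because $\Psi$ is a submersion onto $\mathcal M$ and the rank of $\mathcal N$ is lower semicontinuous.

Conversely, the Frobenius theorem gives a map $\pi$ onto $\mathcal M$ that fixes $\mathcal M$ and is constant on the leaves. The segment from $y$ to $\mathcal P_i(y)$ is tangent to $\mathcal N_i$, so $\pi\circ\mathcal P_i=\pi$. Passing to the limit yields $\Psi_{12}=\pi=\Psi_{21}$.

Let $\mathcal M_1$ be affine. For $x\in\mathcal M$ and small $w_i\in\mathrm N_x\mathcal M_i$, the points $x+w_2+w_1$ and $x+w_2$ have the same projection onto $\mathcal M_1$. Hence $\Psi(x+w_2+w_1)=\Psi(x+w_2)=x$, and the fibers are the normal spaces of $\mathcal M$. ∎

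**Remark 3.1.** For an order-independent pair, a relaxed step $y\mapsto y+\lambda(\mathcal P_i(y)-y)$ does not change $\Psi$. Every sequence of such steps that stays near $\bar x$ and converges to a point of $\mathcal M$ therefore has limit $\Psi(y)$. This holds even when the indices and relaxations are chosen adaptively.

For hypersurfaces, the effect of the order has an explicit leading term.

**Proposition 2.** *For two transversal hypersurfaces, $\Psi_{12}-\Psi_{21}=u_1u_2\,G$, where $G$ is analytic and*
$$
G(x)=-\frac{\mathcal P_{\mathrm T_x\mathcal M}[\nu_1,\nu_2](x)}{1+c(x)^2},\qquad x\in\mathcal M .
$$
*Consequently,*
$$
\psi_{12}(x,\eta)-\psi_{21}(x,\eta)=\tfrac14\langle S_1\eta,\eta\rangle\langle S_2\eta,\eta\rangle\,G(x)+O(\|\eta\|^5).
$$

*Proof.* By (3.1), the difference vanishes on $\mathcal M_1\cup\mathcal M_2$, so it is divisible by $u_1u_2$. On $\mathcal M$ we have $\mathrm D_{\nu_1}\mathrm D_{\nu_2}(u_1u_2G)=(1+c^2)G$. By (3.1) again, $\mathrm D_{\nu_2}\Psi_{12}=\mathrm D_{\nu_1}\Psi_{21}=0$. Hence
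$$
\mathrm D_{\nu_1}\mathrm D_{\nu_2}(\Psi_{12}-\Psi_{21})=-\mathrm D_{[\nu_1,\nu_2]}\Psi_{21},
$$
and Lemma 3.1 gives $G(x)$. For the last claim, use $u_i(x+\eta)=\frac12\langle S_i\eta,\eta\rangle+O(\|\eta\|^3)$. ∎

### 3.3 Two classes of examples

**Planar pairs.** Let $\rho$ be a Riemannian submersion to $\mathbb R^2$, and let $\mathcal M_1,\mathcal M_2$ be the preimages of two transversal curves. Their signed distances are those of the curves, composed with $\rho$. Thus $\mathcal N=\operatorname{span}(\xi_1,\xi_2)$, whose leaves are flat by Lemma 2.2(i). By Proposition 1, $\Psi_{12}=\Psi_{21}=\mathcal P_{\mathcal M}$.

**Sinkhorn families.** By a *squared distance function* we mean a function $f\not\equiv0$ with $\|\nabla f\|^2=4f$. Examples are $\|y\|^2$ and, locally, the squared distance to a submanifold of positive codimension.

**Definition 3.1.** Hypersurfaces $\mathcal M_1,\dots,\mathcal M_m$ through $\bar x$ form a *Sinkhorn family* if there are an orthogonal splitting $\mathbb R^n=\bigoplus_\ell E_\ell$, squared distance functions $f_\ell$ near the components $\bar x_\ell\in E_\ell$, index sets $I_j$, and constants $a_j>0$, such that near $\bar x$
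$$
\mathcal M_j=\{\Phi_j=a_j^2\},\qquad \Phi_j(y)=\sum_{\ell\in I_j}f_\ell(y_\ell).
$$

**Lemma 3.3.** *In a Sinkhorn family, every transversal pair is order independent, and the projections act by proportional fitting:*
$$
f_\ell\circ\mathcal P_j=\frac{a_j^2}{\Phi_j}\,f_\ell\quad(\ell\in I_j),\qquad f_\ell\circ\mathcal P_j=f_\ell\quad(\ell\notin I_j).
$$

*Proof.* Put $V_\ell=\frac12\nabla f_\ell$. Differentiating $\|V_\ell\|^2=f_\ell$ gives $\mathrm D_{V_\ell}V_\ell=V_\ell$. The flow of $V_\ell$ is therefore $y\mapsto y+(e^t-1)V_\ell(y)$. It multiplies $V_\ell$ by $e^t$ and $f_\ell$ by $e^{2t}$.

Since $\|\nabla\Phi_j\|^2=4\Phi_j$, we have $u_j=\sqrt{\Phi_j}-a_j$, and so
$$
\mathcal P_j(y)=y+\big(a_j\Phi_j^{-1/2}-1\big)\sum_{\ell\in I_j}V_\ell .
$$
This gives the formula. The fields $V_\ell$ commute, since they involve different blocks. Hence so do the fields $\nabla\Phi_j$, and Proposition 1 applies. ∎

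## 4 A Classification of Order-Independent Pairs

In Subsections 4.1–4.3, $\mathcal M_1$ and $\mathcal M_2$ are transversal hypersurfaces that are order independent at $\bar x$. Subsection 4.1 shows that the fibers of $\Psi$ are planes or quadrics, and Subsection 4.2 reduces the problem to $\mathbb R^3$. Closedness enters in Subsection 4.3, and Subsection 4.4 proves the main theorem.

### 4.1 Geometry of the fibers

A *ruled quadric* is a one-sheeted hyperboloid or a hyperbolic paraboloid in a three-dimensional affine subspace. Its second fundamental form vanishes nowhere, and its tangent plane turns along each ruling.

**Fact 1** ([15, Chapter I]). *A connected surface in $\mathbb R^n$ with two transversal foliations by line segments lies in a plane or in a ruled quadric.*

We recall the argument. In a small patch, each segment of one family meets each segment of the other. If two segments of the first family are coplanar, the patch lies in their plane. Otherwise, any two of them span a three-dimensional space containing the patch, and any three lie on a unique quadric in that space. Every segment of the second family meets this quadric three times, so it lies on it.

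The fiber $\mathcal F_x=\Psi^{-1}(x)$ is foliated by the flow lines of $\nu_1$ and of $\nu_2$, so Fact 1 applies. By (2.1) and involutivity, its second fundamental form $\sigma$ satisfies
$$
\sigma(\nu_i,\nu_i)=0,\qquad \sigma(\nu_1,\nu_2)=\mathcal P_{\mathcal N^\perp}S_2\nu_1=\tfrac12\mathcal P_{\mathcal N^\perp}\nabla c. \tag{4.1}
$$
Let $\mathcal M^*$ be the set of noncritical points of $c|_{\mathcal M}$. Evaluating (4.1) at $x$ shows that $\mathcal F_x$ is planar if $x\notin\mathcal M^*$, and lies in a ruled quadric $Q_x$ if $x\in\mathcal M^*$.

For $x\in\mathcal M^*$, let $x+L_x$ be the affine hull of $Q_x$. Let $q_x$ be a quadratic equation of $Q_x$ in $x+L_x$, extended to $\mathbb R^n$ so that $\nabla q_x\in L_x$. Three fixed skew rulings determine $Q_x$ through a linear system of constant rank. Thus $L_x$ and a suitably normalized $q_x$ are locally analytic in $x$.

**Definition 4.1.** For a ruled quadric $Q=\{q=0\}$, put $g=\|\nabla q\|^2$. Let $\mathcal H(Q)$ be the space of restrictions $h$ to $Q$ of polynomials of degree at most two such that
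$$
\mathcal B(g,h):=\tfrac12\,(g''h-g'h'+gh'')=0
$$
along every ruling. Primes denote derivatives in an affine parameter.

By analyticity, it suffices to check this condition on an open subset of $Q$.

**Lemma 4.1.** *For $x\in\mathcal M^*$ and $\xi\in\mathrm T_x\mathcal M$, let $h_\xi=-\partial_\xi q_x|_{Q_x}$, where the derivative acts on the parameter $x$. Then $h_\xi\in\mathcal H(Q_x)$.*

*Proof.* Let $y\in\mathcal F_x$, $w\in\mathbb R^n$ and $\xi=\mathrm D\Psi(y)w$. Every $\xi$ arises in this way. Differentiating $q_{\Psi(y)}(y)=0$ gives $h_\xi(y)=\langle\nabla q_x(y),w\rangle$.

Fix $i$, and write $\nu=\nu_i(y)$, $S=S_i(y)$, $p=\nabla q_x(y)$ and $p'=\nabla^2q_x\,\nu$. The flow of $\nu_i$ preserves $\Psi$ and has differential $I+tS$. Therefore
$$
h_\xi(y+t\nu)=\langle p+tp',\,w+tSw\rangle,\qquad g(y+t\nu)=\|p+tp'\|^2. \tag{4.2}
$$
Set
$$
J=\|p\|^2p'-\langle p,p'\rangle p,\qquad J'=\langle p,p'\rangle p'-\|p'\|^2p .
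$$
Expanding (4.2) gives $\mathcal B(g,h_\xi)=\langle J,Sw\rangle-\langle J',w\rangle$.

We claim that $SJ=J'$. The vectors $p,p'$ are orthogonal to $\nu$, and they are independent because the tangent plane turns. So $\nu,p,p'$ is a basis of $L_x$. The vector $J$ is tangent to $\mathcal F_x$, and $SJ\in L_x$ because $\nu_i\in L_x$ along $\mathcal F_x$. Taking $w=J$, and hence $\xi=0$, in (4.2) yields
$$
\langle SJ,p\rangle=-\langle J,p'\rangle=\langle J',p\rangle,\qquad \langle SJ,p'\rangle=0=\langle J',p'\rangle .
$$
Also $\langle SJ,\nu\rangle=0$, since $\|\nu_i\|=1$, and $\langle J',\nu\rangle=0$. This proves the claim. Hence
$$
\mathcal B(g,h_\xi)=\langle J,Sw\rangle-\langle SJ,w\rangle, \tag{4.3}
$$
which vanishes because $S$ is symmetric. ∎

### 4.2 Reduction to three dimensions

Call a ruled quadric *regular* if it is not a hyperboloid of revolution. This is an open condition. Up to a rigid motion, every regular quadric belongs to one of Darboux's families
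$$
\frac{z_1^2}{A_1(\tau)}+\frac{z_2^2}{A_2(\tau)}+\frac{z_3^2}{A_3(\tau)}=1,\qquad \frac{\mathrm d}{\mathrm d\tau}(A_i+A_j)=2A_iA_j\quad(i\ne j), \tag{H}
$$
with $A_1>A_2>0>A_3$, or
$$
\frac{z_1^2}{\tau-k}-\frac{z_2^2}{\tau+k}=2z_3-k\log\tau,\qquad \tau>|k|, \tag{P}
$$
with $k$ constant. The differential equations in (H) form the Darboux–Halphen system. By Lemma A.1, $\mathcal H(Q)$ is one-dimensional for regular $Q$, and it is spanned by the $\tau$-derivative of the equation of the family.

**Lemma 4.2.** *Let $Q_x=\{q=0\}$ be regular, and let $h$ span $\mathcal H(Q_x)$. Then $h$ has no zero on $\mathcal F_x$, and on $\mathcal F_x$*
$$
h\,\big(S_i\nabla q+\nabla^2q\,\nu_i\big)=(\mathrm D_{\nu_i}h)\,\nabla q,\qquad i=1,2. \tag{4.4}
$$
*In particular, $S_iL_x\subset L_x$ on $\mathcal F_x$.*

*Proof.* In (4.2), write $h_\xi=\lambda h$. Comparing the coefficients of $1$ and $t$ gives
$$
\lambda h(y)=\langle p,w\rangle,\qquad \lambda\,\mathrm D_\nu h(y)=\langle Sp+p',w\rangle .
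$$
The choice $w=p$ shows that $h(y)\ne0$. Eliminating $\lambda$ gives (4.4), since $w$ is arbitrary. Thus $S_i\nabla q\in L_x$. As in the previous proof, $S_i$ also maps the tangent plane of $\mathcal F_x$ into $L_x$. ∎

**Theorem 2.** *Let $x_0\in\mathcal M^*$, and let $Q_{x_0}$ be regular. Near $x_0$, one has $u_i=\tilde u_i\circ\rho$, where $\rho$ is a Riemannian submersion to $\mathbb R^3$, and the gradient lines of $\tilde u_1,\tilde u_2$ are the two systems of rulings of a family (H) or (P).*

*Conversely, let $\{q_\tau=0\}$ be such a family. Near any of its points with $\partial_\tau q_\tau\neq0$, the two systems of rulings are the normal lines of an order-independent pair of surfaces.*

*Proof.* **Step 1: the submersion.** Consider the distribution $L(y)=L_{\Psi(y)}$. It is constant along fibers, so $\mathrm D_{\nu_i}X\in L$ for every section $X$. By Lemma 4.2, also $\mathrm D_X\nu_i=S_iX\in L$. Hence $[X,\nu_i]\in L$.

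By (4.1), the fields $\nu_1,\nu_2$ and $\zeta=\mathrm D_{\nu_1}\nu_2$ form a frame of $L$. The one remaining derivative is
$$
\mathrm D_\zeta\zeta=\mathrm D_{\nu_1}(S_2\zeta)+S_2[\zeta,\nu_1]\in L .
$$
By (2.1) and (4.1), $L$ is spanned by the gradients of $u_1,u_2,c$. Lemma 2.2(ii) now gives $\rho$, with values in $\Lambda=x_0+L_{x_0}$, and $\tilde u_i=u_i|_\Lambda$.

**Step 2: the family.** Near $x_0$, the space $\Lambda$ is foliated by the quadrics $Q_x$, where $x$ runs over the curve $\mathcal M\cap\Lambda$. For $\xi\ne0$ tangent to this curve, $h_\xi(x)=\langle\nabla q_x(x),\xi\rangle\ne0$.

The tangent space at $Q$ to the projective space of quadrics in $\Lambda$ consists of the restrictions to $Q$ of polynomials of degree at most two. On the open set of regular quadrics, $\mathcal H(Q)$ is the one-dimensional kernel of a linear system that is analytic in $Q$. It thus defines an analytic line field. By Lemma 4.1, $x\mapsto Q_x$ is an integral curve of this field. By Lemma A.1, so is every rigid image of (H) or (P). Uniqueness of integral curves proves the first assertion.

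**Step 3: the converse.** The equation $q_\tau(z)=0$ defines $\tau$ as a function of $z$. Let $\nu$ be the unit field along one system of rulings, and put $S=\mathrm D\nu$. Then $S\nu=S^*\nu=0$.

The derivation of (4.3) did not use the symmetry of $S$, and it applies with $\tau$ in place of $\Psi$. Since $\partial_\tau q_\tau\in\mathcal H$, it gives $(S-S^*)J=0$. The skew $3\times3$ matrix $S-S^*$ then annihilates the independent vectors $\nu$ and $J$, so it vanishes. Hence $\nu$ is the gradient of a signed distance. Both ruling fields are tangent to the level sets of $\tau$, and Proposition 1 applies. ∎

### 4.3 Rigidity of closed hypersurfaces

We now show that closedness leaves only the family (P) with $k=0$.

**Lemma 4.3.** *If $\mathcal M_1$ is closed, then no $Q_x$ is a hyperboloid, whether regular or not.*

*Proof.* Suppose that $Q_{x_0}$ is a hyperboloid. Then so is $Q_x$ for $x$ in a neighborhood $\Omega\subset\mathcal M$ of $x_0$.

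**Step 1: orthogonal trajectories do not close up.** Parametrize the rulings of $Q_x$ in the system containing $\nu_1$ by an immersion $(s,t)\mapsto\gamma(x,s)+te(x,s)$. We take $\gamma$ and $e$ analytic and $2\pi$-periodic in $s$, with each ruling occurring once per period. We normalize them by $\|e\|=1$, $\gamma(x,0)=x$ and $e(x,0)=\nu_1(x)$. Put
$$
Y(x,s)=\gamma(x,s)-\Big(\int_0^s\langle\partial_s\gamma,e\rangle\Big)e(x,s),\qquad \kappa(x)=\int_0^{2\pi}\langle\partial_s\gamma,e\rangle\,\mathrm ds .
$$
Then $\langle\partial_sY,e\rangle=0$ and
$$
Y(x,s+2\pi)=Y(x,s)-\kappa(x)e(x,s). \tag{4.5}
$$
The number $|\kappa|$ is unchanged by reparametrization, and by adding a periodic multiple of $e$ to $\gamma$. We may therefore compute it in principal axes, with $\gamma=(a\cos s,b\sin s,0)$ and $e$ parallel to $\partial_s\gamma+(0,0,d)$. The integrand is then $\|\partial_s\gamma\|^2(\|\partial_s\gamma\|^2+d^2)^{-1/2}>0$. So $\kappa\ne0$.

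**Step 2: a recursion for the curvature.** For small $s$, we have $e=\nu_1(Y)$. Hence $u_1(Y)$ is constant in $s$, and $Y\in\mathcal M_1$. Lemma 2.1 applies on $\Omega\times\mathbb R$ and gives $S(x,s)$. Differentiating (4.5) in $x$ and taking the inner product with $e$ shows that $\kappa$ is constant.

Since $e$ is periodic, (4.5) and $\mathrm De=S\,\mathrm DY$ imply
$$
S(x,s+2\pi)\big(I-\kappa S(x,s)\big)=S(x,s) \tag{4.6}
$$
on the range of $\mathrm DY(x,s)$. At $s=0$, this range is spanned by $\mathrm T_x\mathcal M$ and the nonzero vector $\partial_sY\in\mathrm N_x\mathcal M$. It therefore equals $e^\perp$ for small $s$. Both sides of (4.6) annihilate $e$. So (4.6) is a matrix identity for small $s$, and for all $s$ by analyticity.

**Step 3: the contradiction.** The matrix $I-\kappa S$ is invertible, because by (4.6) a vector in its kernel also lies in $\ker S$. Let $R(s)$ be the set of reciprocals of the nonzero eigenvalues of $S(x_0,s)$. Then (4.6) gives $R(s+2\pi)=R(s)-\kappa$.

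The set $R=\bigcup_{s\in\mathbb R}R(s)$ is thus $\kappa$-periodic. It omits $0$, and it is nonempty because $e$ is not constant. So it has infinitely many components. On the other hand, each of the $n$ ordered eigenvalues of $S(x_0,s)$ is continuous in $s$ and ranges over an interval. Hence $R$ has at most $2n$ components, a contradiction. ∎

For a paraboloid, we use the parametrization
$$
Z(s,t)=\big(\sqrt A\,(s+t),\ \sqrt B\,(s-t),\ 2st\big),\qquad \alpha=\frac1A+\frac1B,\quad \beta=\frac1A-\frac1B, \tag{4.7}
$$
where $A,B>0$. Note that $|\beta|<\alpha$. By Lemma A.1, $\mathcal H(Q)$ is spanned by
$$
h=\beta(s^2+t^2)+2\alpha st-\beta/\alpha. \tag{4.8}
$$

**Lemma 4.4.** *If $\mathcal M_1$ is closed, then every $Q_x$ is a paraboloid with $A=B$.*

*Proof.* By Lemma 4.3, $Q_x$ has the form (4.7). By symmetry, we may assume that $\nu_1$ is tangent to the rulings $s=\text{const}$. Their unit direction is $e(s)=\pm\partial_tZ/\omega$, where $\omega=(A+B+4s^2)^{1/2}$.

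A curve $Y(s)=Z(s,t(s))$ is orthogonal to these rulings exactly when
$$
\omega^2t'+4st+A-B=0,\qquad\text{that is,}\qquad (\omega t)'=(B-A)/\omega .
$$
The solution through $x$ exists on all of $\mathbb R$, and $t(s)=O(|s|^{-1}\log|s|)$ as $|s|\to\infty$. Near $x$, it lies in $\mathcal M_1$ and has normal $e$. By Lemma 2.1 and analyticity, (4.4) holds along the whole curve, with $S$ and $e$ in place of $S_1$ and $\nu_1$. Consequently, $\partial_th=0$ at every zero of $h$ on the curve.

Suppose that $\beta\ne0$. Along the curve, $h/\beta\to+\infty$ as $|s|\to\infty$. Since $t$ is bounded, there is an $s$ with $t(s)=-\operatorname{sgn}(\beta)s$. At that point,
$$
h/\beta=2s^2(1-\alpha/|\beta|)-1/\alpha<0 .
$$
So $h$ vanishes somewhere on the curve, and there the quadratic $h(s,\cdot)$ has a double root. This is impossible, because its discriminant is $4(\alpha^2-\beta^2)s^2+4\beta^2/\alpha>0$. ∎

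### 4.4 The orthogonal splitting

**Theorem 3.** *Let $\mathcal M_1,\mathcal M_2\subset\mathbb R^n$ be closed real-analytic hypersurfaces that meet transversally at $\bar x$. They are order independent at $\bar x$ if and only if one of the following holds near $\bar x$.*

*(N) They are the preimages of two curves under a Riemannian submersion to $\mathbb R^2$.*

*(S) There are an orthogonal splitting $\mathbb R^n=E_0\oplus E_1\oplus E_2$, squared distance functions $f_\ell$ near $\bar x_\ell\in E_\ell$, and $a_1,a_2>0$, such that $\mathcal M_i=\{f_0(y_0)+f_i(y_i)=a_i^2\}$.*

*In case (N), the intersection angle is constant and $\Psi=\mathcal P_{\mathcal M}$. In case (S), the angle is not constant and $\Psi\ne\mathcal P_{\mathcal M}$.*

*Proof.* Sufficiency was shown in Subsection 3.3. By (4.1), an order-independent pair has constant angle exactly when all fibers are planar, that is, when $\Psi=\mathcal P_{\mathcal M}$. This happens in case (N). In case (S), we have $c=f_0(\Phi_1\Phi_2)^{-1/2}$, and the three gradients $\nabla f_\ell$ are independent on a dense set. There $\nabla c\notin\mathcal N$, so the fibers are not planar.

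For necessity, suppose first that the angle is constant. Then all fibers are planar, and Lemma 2.2(ii), applied to $u_1,u_2$, gives (N). Otherwise, let $u_1,u_2$ be analytic on the ball of radius $r$ about $\bar x$, and pick $x_0\in\mathcal M^*$ with $\|x_0-\bar x\|<r/2$.

**Step 1: two cylinders.** By Lemma 4.4, Theorem 2 applies at $x_0$ with the family (P) and $k=0$. In the orthonormal coordinates $\rho_0=z_3$ and $\rho_{1,2}=(z_1\pm z_2)/\sqrt2$, this family is
$$
\rho_1\rho_2=\tau\rho_0 .
$$
Here $h=\alpha\rho_0$, so no $\rho_\ell$ vanishes at $x_0$, by Lemma 4.2. The rulings have directions $(\rho_0,\rho_1,0)$ and $(\rho_0,0,\rho_2)$. After possibly exchanging $\rho_1,\rho_2$ and changing the signs of the $u_i$, we obtain near $x_0$
$$
u_i=(\rho_0^2+\rho_i^2)^{1/2}-a_i,\qquad a_i>0. \tag{4.9}
$$
From now on, we regard the $\rho_\ell$ as functions on $\mathbb R^n$, with gradients $\xi_\ell$ and Hessians $H_\ell$.

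**Step 2: $H_kH_\ell=0$ for $k\ne\ell$.** For $p\in\mathcal M_1$ near $x_0$ and $t\in\mathbb R$, put
$$
Y(p,t)=p+t\xi_2(p),\qquad e(p,t)=\nu_1(p)=(\rho_0\xi_0+\rho_1\xi_1)(p)/a_1 .
$$
By Lemma 2.2(i) and (4.9), we have $Y\in\mathcal M_1$ and $e=\nu_1(Y)$ for small $t$. Lemma 2.1 then gives $\ker\mathrm DY\subset\ker\mathrm De$ for all $t$.

Fix $y$ near $x_0$. The matrices $H_\ell(y)$ commute, so they have a common eigenbasis. Let $w$ be a member of it, with eigenvalues $\lambda_0,\lambda_1,\lambda_2$, and suppose that $\lambda_2\ne0$. Then $w$ is orthogonal to every $\xi_\ell$.

By Lemma 2.2(i), at $p=y+\sum t_\ell\xi_\ell(y)$ the vector $w$ is again a common eigenvector, with eigenvalues $\theta\lambda_\ell$, where $\theta=(1+\sum t_k\lambda_k)^{-1}$. Since $\rho(p)=\rho(y)+(t_0,t_1,t_2)$, we can choose $p\in\mathcal M_1$ so that $(\rho_0(p),\rho_1(p))$ is any point of a small arc of the circle of radius $a_1$. At such a point, $w$ is tangent to $\mathcal M_1$, and $\mathrm DY[w]=0$ for $t=-1/(\theta\lambda_2)$. Therefore
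$$
0=\mathrm De[w]=\theta\,\big(\rho_0(p)\lambda_0+\rho_1(p)\lambda_1\big)\,w/a_1 .
$$
As this holds along an arc, $\lambda_0=\lambda_1=0$. The same argument on $\mathcal M_2$ shows that $\lambda_1\ne0$ forces $\lambda_0=\lambda_2=0$. So at most one $\lambda_\ell$ is nonzero, which proves the claim.

**Step 3: separation of variables.** Put $f_\ell=\rho_\ell^2$, so that $\|\nabla f_\ell\|^2=4f_\ell$ and $\nabla^2f_\ell=2\xi_\ell\xi_\ell^\top+2\rho_\ell H_\ell$. By Step 2, $\nabla^2f_k\nabla^2f_\ell=0$ for $k\ne\ell$. The kernels of these two Hessians therefore span $\mathbb R^n$.

Work near a point where all three Hessians have locally constant rank. The level sets of the maps $\nabla f_k$ and $\nabla f_\ell$ are then transversal foliations. For nearby $y,y'$, the leaf of the first through $y$ meets the leaf of the second through $y'$, say at $y''$. Hence
$$
\langle\nabla f_k(y),\nabla f_\ell(y')\rangle=\langle\nabla f_k(y''),\nabla f_\ell(y'')\rangle=0 .
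$$
By analyticity, this holds for all $y,y'$ near $x_0$. For $i=1,2$, let $E_i$ be the span of all values of $\nabla f_i$, and put $E_0=(E_1\oplus E_2)^\perp$. Then $\nabla f_\ell\in E_\ell$, so $f_\ell$ depends only on $y_\ell$.

**Step 4: return to $\bar x$.** Near $x_0$, (4.9) now reads
$$
(u_i+a_i)^2=f_0(y_0)+f_i(y_i). \tag{4.10}
$$
The left side is analytic on the product of the three balls $\|y_\ell-\bar x_\ell\|<r/2$, which contains $x_0$. Freezing two blocks at their values at $x_0$ extends each $f_\ell$ analytically to its ball. Both (4.10) and $\|\nabla f_\ell\|^2=4f_\ell$ persist on the product. Since $u_i+a_i>0$ near $\bar x$, this gives (S). ∎

**Corollary 4.1.** *If two transversal hypersurfaces are order independent and one of them is compact, then $\Psi=\mathcal P_{\mathcal M}$.*

*Proof.* Let $\mathcal M_1$ be compact, and suppose that the angle is not constant. Step 1 and the first paragraph of Step 2 use only the closedness of $\mathcal M_1$. They show that $\mathcal M_1$ contains the lines $p+\mathbb R\xi_2(p)$, a contradiction. ∎

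**Remark 4.1.** In case (S), the fibers are
$$
\{x+(\mu_1\mu_2-1)V_0(x)+(\mu_1-1)V_1(x)+(\mu_2-1)V_2(x)\},
$$
with $\mu_1,\mu_2$ near $1$. These are paraboloids or planes. The pairs obtained from (H) are therefore of neither type, so closedness cannot be dropped from Theorem 3. Nor can analyticity be replaced by $C^\infty$ regularity, since every surface germ extends to a compact smooth surface.

## 5 Several hypersurfaces

We now characterize iterative proportional fitting with any number of constraints. Let $\mathcal M_1,\dots,\mathcal M_m$ be hypersurfaces that meet pairwise transversally at $\bar x$. Let $W_j$ be the linear span of all normals of $\mathcal M_j$ near $\bar x$. We say that two of the hypersurfaces are *coupled* if their intersection angle is not constant near $\bar x$.

**Assumption 2.** Every hypersurface is coupled with at least one other, and $W_j\perp W_k$ for every uncoupled pair.

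This holds when all angles vary. It also holds for the constraints on the individual row and column norms of a matrix with nonzero entries and at least two rows and two columns.

**Lemma 5.1.** *Let $u$ be a signed distance. There is at most one $b\neq0$ for which $(u+b)^2$ is the sum of two squared distance functions on orthogonally complementary subspaces.*

*Proof.* Put
$$
G_b=\tfrac12\nabla^2(u+b)^2=\nabla u\nabla u^\top+(u+b)\nabla^2u .
$$
Suppose that $b\ne b^*$ both have the property, and write $(u+b)^2=f(y')+\tilde f(y'')$. The gradients of the two summands of $(u+b^*)^2$ are fixed by $G_{b^*}$, and they are independent on a dense set. On that set, $G_{b^*}$ has a nonzero fixed vector orthogonal to $\nabla u$. This vector is an eigenvector of $G_b$, with eigenvalue $\lambda=(u+b)/(u+b^*)$. Hence
$$
\det\big(\tfrac12\nabla^2f(y')-\lambda I\big)\,\det\big(\tfrac12\nabla^2\tilde f(y'')-\lambda I\big)\equiv0 .
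$$
By analyticity, one factor vanishes identically, say the first. For fixed $y'$, the continuous function $\lambda$ then takes finitely many values, so it is constant in $y''$. The same follows for $u$, and hence for $\tilde f$. But a squared distance function is not constant. ∎

**Theorem 4.** *Let $\mathcal M_1,\dots,\mathcal M_m$ be closed real-analytic hypersurfaces, pairwise transversal at $\bar x$, that satisfy Assumption 2. Then all pairs are order independent at $\bar x$ if and only if the hypersurfaces form a Sinkhorn family.*

*Proof.* Sufficiency is Lemma 3.3. For necessity, apply Theorem 3 to each coupled pair. By (4.10) and Lemma 5.1, the function $\Phi_j=(\pm u_j+a_j)^2$ so obtained does not depend on the partner of $\mathcal M_j$. The values of $\nabla\Phi_j$ span $W_j$.

Let $\Pi_j$ be the orthogonal projector onto $W_j$. We claim that for all $j,k$,
$$
\Pi_j\Pi_k=\Pi_k\Pi_j,\qquad \Pi_k\nabla^2\Phi_j=\nabla^2\Phi_j\,\Pi_k,\qquad \Pi_k\nabla\Phi_j=\Pi_j\nabla\Phi_k. \tag{5.1}
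$$
This is clear if $j=k$ or $W_j\perp W_k$. For a coupled pair, write $\Phi_j=f_0+f_j$ and $\Phi_k=f_0+f_k$ as in (S). The flows in the proof of Lemma 3.3 rescale $\nabla f_0$ and $\nabla f_j$ independently. So $W_j$ is the orthogonal sum of their spans, and likewise for $W_k$. This gives (5.1).

Decompose $\mathbb R^n$ into the joint eigenspaces $E_\ell$ of the $\Pi_j$, with projectors $\widehat\Pi_\ell$, and put $I_j=\{\ell:E_\ell\subset W_j\}$. By (5.1), the field $v_\ell=\widehat\Pi_\ell\nabla\Phi_j$ is the same for all $j$ with $\ell\in I_j$, and it depends only on $y_\ell$. It is not identically zero, since $E_\ell\subset W_j$.

Define $\hat f_\ell=\frac14\|v_\ell\|^2$. Since $\nabla^2\Phi_j\nabla\Phi_j=2\nabla\Phi_j$, we get $\nabla\hat f_\ell=v_\ell$. Thus $\hat f_\ell$ is a squared distance function, and
$$
\Phi_j=\tfrac14\|\nabla\Phi_j\|^2=\sum_{\ell\in I_j}\hat f_\ell .
$$
A block that belongs to no $I_j$ may be given any squared distance function. ∎

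## 6 Conclusion

The limit of alternating projections is independent of their order exactly when the two normal foliations are jointly integrable. For closed real-analytic hypersurfaces, this leaves only the nearest-point projection and Sinkhorn scaling, and the variation of the intersection angle decides between them.

Two questions are not settled here. First, the local Theorem 2 omits hyperboloids of revolution, although Lemma 4.3 excludes them for closed hypersurfaces. Second, we have no classification when the two manifolds themselves have higher codimension. Proposition 1 still applies there, but Corollary 4.1 does not extend: the matrices with prescribed row norms and those with prescribed column norms form a compact order-independent pair with curved fibers.

## Appendix A: Technical lemma

The computation for diagonal forms in Step 2 is Darboux's; see [13, Section 2].

**Lemma A.1.** *If $Q=\{q_\tau=0\}$ belongs to a family (H) or (P), then $\mathcal H(Q)$ is one-dimensional and is spanned by $\partial_\tau q_\tau|_Q$. For a paraboloid, it is spanned by (4.8).*

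*Proof.* **Step 1: paraboloids.** For (4.7), we have $q=z_1^2/A-z_2^2/B-2z_3$ and
$$
g/4=1+\alpha(s^2+t^2)+2\beta st .
$$
Write $h=\sum_{i,j\le2}h_{ij}s^it^j$. The expression $\mathcal B(g,h)$ is constant along each ruling, so on the rulings $s=\text{const}$ we may evaluate it at $t=0$. The condition becomes
$$
\sum_i\big(\alpha h_{i0}-\beta s\,h_{i1}+(1+\alpha s^2)h_{i2}\big)s^i=0 .
$$
Its coefficients give
$$
h_{22}=0,\qquad \alpha h_{12}=\beta h_{21},\qquad \alpha(h_{20}+h_{02})=\beta h_{11},
$$
$$
\alpha h_{10}+h_{12}=\beta h_{01},\qquad h_{02}=-\alpha h_{00}.
$$
The other rulings give the same equations with transposed indices. Since $|\beta|<\alpha$, we obtain $h_{12}=h_{21}=0$, and then $h_{10}=h_{01}=0$. What remains is $h_{20}=h_{02}=-\alpha h_{00}$ and $2\alpha h_{20}=\beta h_{11}$. The solutions are the multiples of (4.8).

In (P), we have $A=\tau-k$, $B=\tau+k$ and $k/\tau=\beta/\alpha$. Thus
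$$
-\partial_\tau q_\tau=z_1^2/A^2-z_2^2/B^2-k/\tau
$$
restricts to (4.8).

**Step 2: hyperboloids.** Put $X_0=1$ and $X_i=z_i/\sqrt{-A_i}$, allowing imaginary values. Then $-q=\sum_{k=0}^3X_k^2$ and $-g/4=\sum_k g_kX_k^2$, where $g_0=0$ and $g_i=1/A_i$ are four distinct numbers. We drop the factor $-1/4$.

For a ruling $X+t\dot X$, set $\pi_{ij}=X_i\dot X_j-X_j\dot X_i$. Direct expansion gives
$$
\mathcal B(X_k^2,X_iX_j)=\pi_{ki}\pi_{kj}.
$$
Since $q$ vanishes on the ruling, $\sum_k\pi_{ki}\pi_{kj}=0$ for all $i,j$. The four equations with $i=j$ imply $\pi_{jk}^2=\pi_{0i}^2=\dot X_i^2$ whenever $\{i,j,k\}=\{1,2,3\}$. The directions of the rulings fill the asymptotic cone. So all $\pi_{ij}$ with $i\neq j$ are nonzero for a generic ruling, and $\sum\dot X_i^2=0$ is the only linear relation among the $\dot X_i^2$.

The reflections $z_i\mapsto-z_i$ preserve $\mathcal H(Q)$. It therefore suffices to examine the six monomials $X_iX_j$ with $i<j$ one at a time, and then the forms $h=\sum_{i=1}^3h_iX_i^2$. If $\{k,l\}$ is the complement of $\{i,j\}$ in $\{0,1,2,3\}$, then
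$$
\mathcal B(g,X_iX_j)=(g_k-g_l)\pi_{ki}\pi_{kj}\not\equiv0,
$$
so no such monomial lies in $\mathcal H(Q)$. For a diagonal form,
$$
\mathcal B(g,h)=\sum_{1\le i<j\le3}(g_ih_j+g_jh_i)\pi_{ij}^2 .
$$
This vanishes on all rulings exactly when the three numbers $g_ih_j+g_jh_i$ are equal. The linear map from $(h_1,h_2,h_3)$ to these numbers has determinant $\pm2g_1g_2g_3\ne0$, so the solutions form a line.

Finally, in (H) the derivative $\partial_\tau q_\tau$ has coefficients $h_i=A_i'/A_i$. For these, $g_ih_j+g_jh_i=(A_i'+A_j')/(A_iA_j)=2$ for all $i\ne j$. ∎
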